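# A Provable Reduction of Convolutive NMF to NMF, with Repeated Columns and Unlimited Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutive nonnegative matrix factorization (CNMF) writes a recording as a superposition of shifted copies of $K$ motifs of length $L$. Degleris and Gillis solved it in polynomial time when the $KL$ columns of the motifs are linearly independent and each is observed alone. They left open the case of repeated columns, such as pure tones. We show that this case is NP-hard under their separability condition. We then solve it under a different condition: whatever has happened so far, with probability at least $q$ no motif starts at the next instant. Apart from a rank condition, the activations are otherwise arbitrary. Our algorithm removes the overlap by linear programming, and so turns CNMF into an ordinary NMF of rank $K$. It is robust to noise and applies to all minimum-phase motifs, a class that cannot be enlarged if every activation is to be recovered. The length of the recording is polynomial in the dimensions, the conditioning, $1/q$, and the number of digits of accuracy.

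## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a matrix $X\in\mathbf R^{N\times T}$ by a product of nonnegative matrices with inner dimension $K$. When the columns of $X$ are instants of time, the patterns of interest often last several instants. Convolutive NMF (CNMF) [1] therefore uses the model
$$X=\sum_{\ell=1}^L W_\ell HS_{\ell-1},\qquad W_\ell\in\mathbf R_+^{N\times K},\quad H\in\mathbf R_+^{K\times T},$$
where $S_j$ shifts columns $j$ places to the right. The $k$th columns of $W_1,\dots,W_L$ form the $k$th *motif*, and $H_{kt}$ is the amplitude with which it starts at time $t$. Equivalently $X=VG$, where $V=[W_1\ \cdots\ W_L]$ and $G$ stacks $HS_0,\dots,HS_{L-1}$.

Degleris and Gillis [2] gave the first provably correct algorithm for CNMF. It applies a separable NMF algorithm [3, 4] to $X=VG$ and then sorts the result into motifs. Their guarantee has three limitations.

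The first is that $V$ must have rank $KL$. This excludes a sustained or decaying tone, whose columns are proportional, and two melodies that share a note. Handling repeated columns is one of the two open problems of [2].

The second is that $G$ must be *separable*, that is, contain a positive multiple of every unit vector among its columns. Each motif must then be heard alone at each lag. If motifs start at random at a constant rate, this takes a recording of length exponential in $L$.

The third is that the columns of $V$ are located without using the order of time. The noise tolerance therefore depends on $\sigma_{KL}(V)$, which is tiny for slowly varying motifs. Using the convolutive structure in this step is the other open problem of [2].

Guarantees for related problems do not remove these limitations. Subspace methods for blind channel identification [5] need a transfer function without zeros, which excludes pure tones. Results on sparse blind deconvolution assume independent activations, together with an incoherent motif and low density [6] or a good initial filter [7]. Activations in music and in neural data are far from independent.

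### 1.1 Contribution and Outline of the Paper

We show that a small amount of randomness in $H$ makes CNMF no harder than NMF. From a noisy copy of $X$, our algorithm computes the rank-$K$ matrix $W_1H$, together with linear maps that send $W_1$ to each $W_\ell$ (Theorem 1). If $H$ is separable, this solves CNMF in polynomial time (Theorem 2). Each motif then only has to *start* alone once, while any number of earlier motifs are still sounding. Repeated columns and $N=K$ are allowed. It is enough to take an arbitrary well-conditioned $H$ and erase one percent of its columns at random (Corollary 1). In contrast, separability of $G$ does not make repeated columns tractable (Theorem 3).

The closest ideas come from time series and control. Linear programming estimators for autoregressions with nonnegative innovations are studied in [8], and with dependent innovations in [9]. For moving averages, [10] gives asymptotic results at order one. Our randomness condition is the attack model of Kim and Lavaei [11], and resembles Massart noise in regression [12]. In [11, 12] the regressors are observed, and arbitrary corruptions require $q>1/2$. Here the regressors are the unknown earlier activations, and for a sustained tone no linear function of a bounded window of $X$ returns them. Our main new step is to show that the missing part is a combination of few sinusoids, up to a small error, so that it can be fitted in the same linear program.

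Section 2 states the assumptions, and Section 3 gives the algorithm and its guarantees. Section 4 shows that the two main assumptions cannot be dropped. The proof of Theorem 1 is in the Appendix.

**Notation.** The columns of a matrix $A$ are $a_t$, with $a_t=0$ for $t\le0$, and $|A|=\max_t\|a_t\|_2$. We write $\sigma_j(A)$ for the $j$th largest singular value and $A^+$ for the pseudoinverse. A *filter* is a matrix power series $F(z)=\sum_{j\ge0}F^{(j)}z^j$, acting by $(F*A)_t=\sum_jF^{(j)}a_{t-j}$. It is *strictly causal* if $F^{(0)}=0$, and we put $F^>=F-F^{(0)}$. Define
$$\|F\|_{(n)}=\sum_{j<n}\|F^{(j)}\|_2,\qquad \|F\|=\|F\|_{(\infty)},\qquad \|F\|_{\rm F}^2=\sum_j\|F^{(j)}\|_{\rm F}^2 .$$
The first two are submultiplicative, and $\|F\Gamma\|_{\rm F}\le\|F\|\,\|\Gamma\|_{\rm F}$. Linear programs (LPs) and singular value decompositions count as polynomial-time operations.

## 2 Problem Setup and the Recovery Conditions

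We observe $\tilde X=X+E$, where $X=W*H$ and $W(z)=\sum_\ell W_\ell z^{\ell-1}$. The motifs $W\ge0$ are fixed and the activations $H\ge0$ are random. They are scaled so that $\|W\|\le1$ and $|H|\le1$.

### 2.1 Reformulation as NMF plus a Predictable Tail

Split the data as
$$X=Y+P,\qquad Y=W_1H\ge0,\qquad P=W^>*H .$$
The *onset matrix* $Y$ is an ordinary NMF of rank $K$. The *tail* $P$ contains all the overlap, and $p_t$ is determined before time $t$. We always have $p_t\le x_t$, with equality when $h_t=0$. This suggests finding $P$ as the largest prediction from the past that never exceeds the data.

### 2.2 Stability and Intermittency

**Definition 1.** We use the following conditions, with parameters $\kappa,m,\sigma,n_0,q,\epsilon$.

(A) **[Stable]** Some filter $F$ satisfies $FW=I_K$ and $\|F\|_{(n)}\le\kappa n^m$ for all $n\ge1$.

(B) **[Exciting]** $\sigma_{KL}(G[:,1{:}n])\ge\sigma\sqrt n$ for $n_0\le n\le T$.

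(C) **[Intermittent]** $\Pr(h_t=0\mid h_1,\dots,h_{t-1})\ge q$ for all $t$.

(D) **[Bounded noise]** $|E|\le\epsilon$. The noise may depend on all of $H$.

Condition (A) says that $H$ can be computed when $W$ is known, and (B) says that $W$ can be computed when $H$ is known. They imply $\sigma_K(W_1)\ge1/\kappa$, $\kappa\ge1$ and $\sigma\le1$.

Condition (C) is the only probabilistic one. It does not ask for silence, since earlier motifs continue when $h_t=0$. At all other times an adversary who knows the past may choose $h_t$. Unlike the conditions of [2], it is not deterministic, and neither set of conditions on $H$ implies the other.

Condition (A) is the classical minimum-phase property, with zeros on the unit circle allowed.

**Proposition 1 (Stable Motifs).**

1. Condition (A) holds for some $\kappa,m$ if and only if $W(z)$ has rank $K$ for all complex $|z|<1$. One may take for $m$ the largest multiplicity of a common zero of the $K\times K$ minors on the unit circle.
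2. If $V$ has rank $KL$, then (A) holds with $m=0$ and $\kappa=1/\sigma_{KL}(V)$.
3. Let $W(z)=W_1\operatorname{diag}(g_1(z),\dots,g_K(z))$, where $W_1$ has rank $K$ and each $g_k$ has nonnegative, nonincreasing coefficients with $g_k(0)=1$. Then (A) holds with $m=1$ and $\kappa=1/\sigma_K(W_1)$.

*Proof.* (1) Under (A), $F$ converges in the open unit disc and is a left inverse there. Conversely, let $g$ be the greatest common divisor of the minors. Bézout's identity and the adjugate formula give a polynomial matrix $A$ with $AW=gI$. The polynomial $g$ has no zero in the open disc. By partial fractions, $\|1/g\|_{(n)}=O(n^m)$, so $F=A/g$ works.

(2) Take for $F$ the first $K$ rows of $V^+$.

(3) We have $(1-z)g_k=1-\pi(z)$, where $\pi$ generates a probability distribution on the positive integers. The coefficients of $1/(1-\pi)$ are renewal probabilities, so they lie in $[0,1]$. Those of $1/g_k=(1-z)/(1-\pi)$ therefore lie in $[-1,1]$. Take $F=\operatorname{diag}(1/g_k)W_1^+$. ∎

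Thus (A) covers all the motifs of [2], as well as sustained or decaying tones with independent spectra. A product of stable filters is stable, so (A) also covers stable melodies played on such tones.

## 3 Algorithm Description and Recovery Guarantee

### 3.1 Description of the PERI Algorithm

The Peel-Estimate-Refine-Invert (PERI) algorithm has four subroutines. Its outline, a long autoregression followed by a regression and a linearization, is that of Hannan and Rissanen [13]. The numerical parameters are fixed in Appendix A.1.

**Peel.** Let $n_1=M^2$. Let $\Psi$ have the $4n_1$ columns $\cos(\pi\nu t/n_1)$ and $\sin(\pi\nu t/n_1)$, where $0\le\nu<2n_1$ and $1\le t\le n_1$. For each row $i$, solve the LP
$$\max\ \sum_{t\le n_1}u_t\quad\text{s.t.}\quad u_t=(a*\tilde X)_t+(\Psi c)_t\le\tilde X_{it}+\tau_1\ \ (t\le n_1),\qquad\|c\|_1\le\rho. \tag{1}$$
Here $a$ ranges over the strictly causal $1\times N$ filters of degree at most $2M$ with entries in $[-\Lambda,\Lambda]$. Return $\hat Y_{it}=\tilde X_{it}-u_t$, clipped to $[0,1]$.

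**Estimate**$(\hat Y,\mathcal S)$. Let $\mathcal S'$ contain the $t\in\mathcal S$ for which each of $t-1,\dots,t-L+1$ is in $\mathcal S$ or is nonpositive. Let $U$ hold the $K$ leading left singular vectors of $\hat Y[:,\mathcal S']$, and build $\hat G$ by stacking the shifts of $U^T\hat Y$. Return
$$[\hat W_1\ \cdots\ \hat W_L]=\tilde X[:,\mathcal S']\,\hat G[:,\mathcal S']^+,$$
with entries rounded to multiples of $\epsilon$.

**Invert**$(\hat W,n)$. Return the filter $\hat F$ of degree less than $n$ with $\hat F\hat W\equiv I \pmod{z^n}$ whose entries have the least sum of absolute values. This is an LP, and ties are broken by a fixed rule.

**Refine**$(\hat W,\eta)$. Work on the first $n_2$ columns. Let $\hat F=\text{Invert}(\hat W,n_2)$ and $\hat H=\hat F*\tilde X$. For an $N\times K$ filter $\Theta$ of degree less than $L$, the linearized tail of the motifs $\hat W+\Theta$ is
$$\hat P(\Theta)=\hat W^>*\big(\hat H-(\hat F\Theta)*\hat H\big)+\Theta^>*\hat H. \tag{2}$$
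Let $\theta\in\mathbf R^D$, with $D=NKL$, list the entries of $\Theta$. For each row $i$, write $\hat P(\Theta)_{it}=u_t(\theta)=u_t(0)+\theta^T\phi_t$. Start from $\mathcal S_i=\{1,\dots,n_2\}$ and delete indices one at a time, as long as some $t\in\mathcal S_i$ violates
$$\phi_t^T\Big(\epsilon^2I+\sum_{j\in\mathcal S_i}\phi_j\phi_j^T\Big)^{-1}\phi_t\le(4s_2)^{-2}. \tag{3}$$
This is the outlier removal of Dunagan and Vempala [14]. It plays the role that radial isotropy plays in [12]. Then solve the LP
$$\max_{\theta\in[-1,1]^D}\ \sum_{t\in\mathcal S_i}u_t(\theta)\quad\text{s.t.}\quad u_t(\theta)\le\tilde X_{it}+2\tau(\eta)\ \ (t\le n_2). \tag{4}$$
Return $\hat Y_{it}=\tilde X_{it}-u_t(\theta)$ and $\mathcal S=\bigcap_i\mathcal S_i$.

> **Algorithm 1 (PERI).**
>
> *Input:* $\tilde X,K,L$, the parameters of Definition 1, and a failure probability $\beta$.
>
> 1. $\hat Y\gets\text{Peel}$, then $\hat W\gets\text{Estimate}(\hat Y,\{1,\dots,n_1\})$.
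> 2. For $j=0,\dots,r-1$: $\hat W\gets\text{Estimate}(\text{Refine}(\hat W,\eta_j))$.
> 3. $\hat H\gets\text{Invert}(\hat W,T)*\tilde X$.
> 4. Return $\hat Y=\hat W_1\hat H$ and $\Phi_\ell=\hat W_\ell\hat W_1^+$ for $\ell=1,\dots,L$.

### 3.2 Guarantee for the Reduction

For $\epsilon,\beta\in(0,1/2)$, put
$$R=\frac{NKL\,n_0\,\kappa}{q\,\sigma}\,\log\frac{2}{\epsilon\beta}.$$

**Theorem 1 (Reduction to NMF).** *For every $m$ there is a constant $C$ with the following property. Suppose that (A), (C) and (D) hold, with*
$$T\ge R^C\qquad\text{and}\qquad\epsilon\le R^{-C}T^{-m}.$$
*Then Algorithm 1 runs in time polynomial in $T$. Outside an event of probability at most $\beta$, whenever (B) holds its output satisfies $\|\Phi_\ell\|_2\le4\kappa$ and*
$$|\hat Y-W_1H|\le R^CT^m\epsilon,\qquad\max_\ell\|\Phi_\ell W_1-W_\ell\|_2\le R^C\epsilon .$$

The factor $T^m$ also appears in the error bound for applying the true inverse $F$ to $\tilde X$. When $E=0$, the parameter $\epsilon$ is ours to choose. Since it enters $R$ only through its logarithm, the error can then be made as small as $\exp(-T^{\Omega(1)})$.

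### 3.3 Guarantee for the CNMF Problem

Theorem 1 does not require the NMF $W_1H$ to be unique. Any robust method for that NMF now extends to CNMF: estimate $W_1$ from $\hat Y$ and multiply by $\Phi_\ell$. One option is minimum-volume NMF [15]. For a polynomial-time result we use the successive projection algorithm (SPA).

**Theorem 2 (Recovery).** *In the setting of Theorem 1, suppose also that for each $k$ some column of $H$ is a multiple of the unit vector $e_k$, of norm at least $\gamma$. Increase $C$ if necessary, and let $\epsilon\le\gamma R^{-C}T^{-m}$. Then in polynomial time we obtain nonnegative estimates of $W_1,\dots,W_L$ and $H$ in which every column has error at most $R^CT^m\epsilon/\gamma$. Here the motifs are suitably permuted, and scaled so that the columns of $W_1$ sum to one.*

*Proof.* We use [4, Theorem 3]. Let $A$ have full column rank $K$, and let $B\ge0$ have column sums at most one and contain $I_K$ as a submatrix. Suppose that each column of $AB$ is perturbed by at most $\xi<C_1\sigma_K(A)/(\sqrt K\operatorname{cond}(A)^2)$. Then SPA returns the columns of $A$, in some order, with error at most $C_2\xi\operatorname{cond}(A)^2$. The constants $C_1,C_2$ are universal.

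Let $\delta$ be the bound on $|\hat Y-Y|$ in Theorem 1. We may assume that $\sqrt N\delta\le\gamma/(4\kappa)$. Keep the columns with $\|\hat y_t\|_1\ge\gamma/(2\kappa)$ and normalize them in the $1$-norm, as in [2]. The $K$ columns in the hypothesis are kept, because they have $\|y_t\|_1\ge\gamma/\kappa$. Every kept column has $y_t\ne0$, and after normalization it is within $2\|\hat y_t-y_t\|_1/\|\hat y_t\|_1\le4\kappa\sqrt N\delta/\gamma$ of $y_t/\|y_t\|_1$.

The normalized $W_1$ has singular values in $[1/(\kappa\sqrt N),\sqrt K]$. Hence SPA returns an estimate $W'$ of it with error $R^{O(1)}\delta/\gamma$. By Theorem 1, the matrices $\Phi_\ell W'$ and $(W')^+\hat Y$ estimate the rescaled $W_\ell$ and $H$ with errors of the same form. Setting negative entries to zero does not increase the error of any column. ∎

Conditions (B) and (C) both follow from a slight random perturbation of a worst-case instance.

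**Corollary 1 (Random Erasures).** *Let $H^0\ge0$ be any matrix with $|H^0|\le1$ and $\sigma_K(H^0[:,1{:}n])\ge\sigma_0\sqrt n$ for $n_*\le n\le T$. Obtain $H$ by setting each column to zero independently with probability $q\le1/2$. Then Theorems 1 and 2 apply, with failure probability $2\beta$, $\sigma=\sigma_0\sqrt{q/8}$, and $n_0=n_*+\operatorname{poly}(KL/(q\sigma_0),\log(1/\beta))$.*

*Proof.* Condition (C) is clear. Let $G_n=G[:,1{:}n]$. The covariance of the $t$th column of $G$ is block diagonal, with blocks $q(1-q)h^0_{t-j}(h^0_{t-j})^T$ for $0\le j<L$. For $n\ge\max(n_*,2L/\sigma_0^2)$ it follows that
$$\mathbf E\,G_nG_n^T\succeq q(1-q)(\sigma_0^2n-L)I\succeq\tfrac14q\sigma_0^2nI .$$
One erasure changes an entry of $G_nG_n^T$ by at most $2$. By McDiarmid's inequality, all entries are within $q\sigma_0^2n/(8KL)$ of their means, except with probability $2K^2L^2\exp(-nq^2\sigma_0^4/(128K^2L^2))$. In that case $G_nG_n^T\succeq q\sigma_0^2nI/8$. Summing the failure probabilities over $n\ge n_0$ gives (B). ∎

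Suppose that $H^0$ has no zero column. Then $G$ can be separable only if $L-1$ consecutive columns are erased, which has probability at most $Tq^{L-1}$. On these instances the guarantee of [2] needs a recording exponentially long in $L$, even when $V$ has full rank.

## 4 Limits to Generalization

### 4.1 Separability Cannot Replace Intermittency

Separable NMF is tractable without any rank assumption [3]. Separable CNMF is not, even for stable motifs.

**Theorem 3 (Hardness with Repeated Columns).** *It is NP-hard to decide whether $X=W*H$ for some $W,H\ge0$ with $L=3$, $\operatorname{rank}W_1=K$, and $G$ separable. On the instances constructed, every such $W$ is stable with $m=0$ and $\kappa=\operatorname{poly}(K)$, and every column of $V$ is a nonnegative multiple of a unit vector.*

*Proof.* Take a 3SAT formula in the variables $1,\dots,K-1$, with three distinct variables per clause. Let $N=K$, with rows and motifs numbered from $0$. Put
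$$w=z^2,\qquad d=(1+w/2)(1+w/4),\qquad f_\pm=1\pm w/4+w^2 .$$
The matrix $X$ is a concatenation of phrases, each followed by six zero columns. The table gives the nonzero rows of each phrase as generating functions in $z$.

| Type | One phrase for | Variable rows | Row $0$ |
|---|---|---|---|
| 0 | the formula | none | $1$ |
| 1 | each variable $i$ | $d$ in row $i$ | $z(1+w/2)$ |
| 2 | each variable $i$ | $df_-$ in row $i$ | $z(1+w+w^2+w^3)$ |
| 3 | each clause, with $\nu$ positive literals | $df_+$ for each positive literal, $df_-$ for each negative one | $z\big(6+6w+\tfrac{44+3\nu}{16}w^2+6w^3+w^4\big)$ |

*Candidate factorizations.* For each $i\ge1$, choose $\{a_i,b_i\}=\{1/2,1/4\}$, and call variable $i$ true if $b_i=1/4$. Let motif $0$ be $e_0$, and let motif $i$ be $(1+a_iw)e_i+ze_0$. Write $H_i$ for row $i$ of $H$. In a phrase where row $i$ of $X$ is $df$, we must have $H_i=(1+b_iw)f$. This is nonnegative, since
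$$(1+b_iw)f_\pm=1+(b_i\pm\tfrac14)w+(1\pm\tfrac14b_i)w^2+b_iw^3 .$$
Finally, $H_0$ is row $0$ of $X$ minus $z\sum_{i\ge1}H_i$.

Only the coefficient of $zw^2$ in a phrase of type 3 can make $H_0$ negative. The amount subtracted there is $(45+3\nu)/16$ if all three literals are false, and each true literal lowers it by $1/16$. So $H\ge0$ exactly when the assignment is satisfying.

In that case $G$ is separable. Count time from $0$ within each phrase. The phrase of type 0 isolates all three lags of motif $0$. Times $0$ and $1$ of type 1 isolate the first two lags of motif $i$. Its last lag is isolated at time $4$ of type 1 if $b_i=1/2$, and at time $2$ of type 2 if $b_i=1/4$. Stability follows because $W(z)$ is triangular, with off-diagonal entries only in row $0$, and $\|(1+a_iw)^{-1}\|\le2$.

*There are no other factorizations.* Consider any factorization as in the statement. Since $W_1$ has no zero column, $h_t=0$ wherever $x_t=0$. The first columns of the phrases of types 0 and 1 then show that every $e_i$ is proportional to a column of $W_1$. After permuting and scaling, $W_1=I$.

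Each motif is bounded entrywise by the start of its phrase. Hence motif $0$ is $e_0$, and motif $i$ is $(1+a_iw)e_i+g_ize_0$ with $0\le g_i\le1$. Also $1+a_iw$ divides $d$, so $a_i\in\{0,1/2,1/4\}$. Separability gives a time $t$ at which $h_t$ is a positive multiple of $e_i$ and $h_{t-1}=h_{t+1}=0$. Then
$$x_{t+1}=g_iH_{it}e_0 .$$

Suppose that $a_i=0$. Then $H_i$ is row $i$ of $X$, and the zero column after the phrase of type 1 forces $g_i=0$. So $x_{t+1}=0$, and $t$ ends a phrase of type 1 or 2 for variable $i$. There $X_{0,t-1}>0$, which only motif $0$ can produce. This contradicts $h_{t-1}=0$.

Hence $a_i\ne0$, and $H_i$ is as in a candidate factorization. The table shows that $X_{0,t+1}\ge H_{it}$ in every phrase. Thus $g_i\ge1$, so $g_i=1$ and the factorization is a candidate. ∎

These instances also satisfy the sequential uniqueness condition of [2]. Indeed, for any two motifs there is a phrase in which exactly one is active.

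### 4.2 Stability Is Necessary

**Proposition 2.** *Suppose that $W(\zeta)$ has rank less than $K$ for some $|\zeta|<1$. Let $L\le n\le T$ and $q=1/(4n)$. Any $T-n$ columns satisfying (C) have two extensions $H,H'$ satisfying (C) such that, with probability at least $3/4$,*
$$|W*(H-H')|\le|\zeta|^{n-L+1}\qquad\text{and}\qquad\|h_T-h_T'\|_2\ge1/(3\sqrt K).$$

*Proof.* Take a complex unit vector $v$ with $W(\zeta)v=0$ and $\|\operatorname{Re}v\|_2\ge1/\sqrt2$, and put $c=1/(2\sqrt K)$. Independently for each $0\le j<n$, let both columns $T-j$ vanish with probability $q$. Otherwise set $h_{T-j}=c\mathbf 1$ and $h'_{T-j}=c(\mathbf 1+\operatorname{Re}(\zeta^jv))$.

With probability at least $3/4$, none of these columns vanishes. For $j\le n-L$, column $T-j$ of $W*(H'-H)$ is then $c\operatorname{Re}(\zeta^jW(\zeta)v)=0$. Earlier columns involve only differences of norm at most $|\zeta|^{n-L+1}$. ∎

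So if (A) fails, noise that is exponentially small in $1/q$ defeats the conclusion of Theorem 2, even when $W$ is known. This obstruction concerns the last activations. It does not rule out learning the motifs alone.

## 5 Conclusion

Repeated columns make separable CNMF NP-hard. Slightly intermittent activations, however, reduce CNMF with minimum-phase motifs to an NMF of rank $K$, regardless of how much the motifs overlap.

Two questions remain. First, the exponent $C$ is large and grows with $m$, and we have not tested PERI numerically. A practical version would need a sharper analysis. Second, we do not know whether motifs with zeros inside the unit disc can be learned under (C) in time polynomial in $L$ and $1/q$.

## A Appendix

### A.1 Normalization and Parameters

Write $W_1=U_0Q$, where $U_0$ has orthonormal columns, and replace $(W,H,F)$ by $(WQ^{-1},QH,QF)$. This leaves $X$, $Y$ and $P$ unchanged, and from now on the only nonnegativity we use is $Y\ge0$. We have $\|Q\|_2\le1$ and $\|Q^{-1}\|_2\le\kappa$. Hence (A) and (C) still hold, (B) holds with $\bar\sigma=\sigma/\kappa$, and
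$$W_1^TW_1=I,\qquad\|W\|\le\kappa,\qquad|H|,|X|,|Y|\le1 .$$
All of this is preserved when $(W,H)$ is replaced by $(WO,O^TH)$ with $O$ orthogonal. We call $\hat W$ *$\eta$-accurate* if $\|\hat W-WO\|\le\eta$ for some such $O$. We then make this replacement and write $\Delta=W-\hat W$.

Define
$$\alpha=\frac{\bar\sigma^2}{2L^2},\qquad C_0=\frac{20\kappa L^2}{\bar\sigma^2}+D,\qquad\lambda_n=2NK\kappa n^m,$$
$$r=\lceil\log_2(1/\epsilon)\rceil,\qquad s_2=\frac1q\Big(2D\log\frac{5\kappa}\epsilon+\log\frac{2Nr}\beta\Big).$$
Let $n_2$ be the least $n\ge n_0$ such that
$$16s_2^2ND\log(1+16D\lambda_n^6n/\epsilon^2)\le\alpha n. \tag{5}$$
With $\lambda=\lambda_{n_2}$, put
$$\tau(\eta)=3D\lambda^3(\eta^2+\epsilon),\qquad B=40C_0ND\lambda^3n_2,\qquad\tau_1=\frac1{20N(4BC_0)^2},$$
$$\eta_0=\frac1{2B},\qquad\eta_{j+1}=\frac{\eta_j}2+B\epsilon .$$
For an integer $M$, put $n_1=M^2$ and
$$\omega=\frac{2KL}M\log(1+\kappa^4M^{2m+1}),\qquad\Lambda=\kappa^2M^{m+1},\qquad\rho=\kappa\sqrt{2\omega n_1},$$
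$$k=\Big\lceil\frac{2\rho^2}{\tau_1^2}\log(4n_1)\Big\rceil,\qquad s_1=\frac1q\Big(2MN\log\Big(1+\frac{4MN\Lambda}{\tau_1}\Big)+k\log(8n_1)+\log\frac{2N}\beta\Big).$$
Choose the least $M\ge2L$ such that
$$n_1\ge n_0,\qquad\omega\le1,\qquad s_1\le\tau_1n_1. \tag{6}$$

The left side of (5) is at most $R^{O(1)}\log(2n)$. Hence $n_2$, $B$ and $1/\tau_1$ are $R^{O(1)}$. Next, $s_1\le R^{O(1)}M\log^3M$ while $n_1=M^2$, so $M=R^{O(1)}$. All the exponents depend only on $m$. For large $C$, the hypotheses of Theorem 1 therefore give
$$T\ge\max(n_1,n_2),\qquad3MN\Lambda\epsilon\le\tau_1,\qquad4B^2\epsilon\le1,\qquad3B\epsilon\lambda_T\le1. \tag{7}$$

### A.2 The Peeling Procedure

A *predictor* is a real sequence $u$ in which $u_t$ is a fixed measurable function of $h_1,\dots,h_{t-1}$. The next lemma is a martingale form of Occam's razor [16]. It is the only place where (C) is used.

**Lemma A.1 (Lower Envelope).** *Fix $n\le T$ and a finite family $\mathcal U$ of pairs $(i,u)$, where $i$ is a row and $u$ is a predictor. With probability at least $1-\beta/2$, every pair with $u_t\le X_{it}$ for all $t\le n$ satisfies $u_t\le P_{it}$ for all but $q^{-1}\log(2|\mathcal U|/\beta)$ of these times.*

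*Proof.* Fix a pair and let $\mathcal I=\{t\le n:u_t>P_{it}\}$. Whether $t\in\mathcal I$ is determined before time $t$. Since $e^q(1-q)\le1$, the process
$$Z_t=\prod_{j\in\mathcal I,\ j\le t}e^q\,\mathbf 1\{Y_{ij}\ne0\}$$
is a nonnegative supermartingale with $Z_0=1$. If $u_t\le X_{it}$ for all $t\le n$, then $Y_{ij}>0$ on $\mathcal I$, so $Z_n=e^{q|\mathcal I|}$. Markov's inequality and a union bound finish the proof. ∎

We next construct an approximate inverse with finite memory. The determinant argument is the one used for stochastic regression by Lai and Wei [17].

**Lemma A.2 (Finite Memory).** *There is a filter $J$ of degree less than $M$, with $\|J\|\le\kappa M^{m+1}$, such that $\Gamma=I-JW$ is strictly causal and $\|\Gamma\|_{\rm F}^2\le\omega$.*

*Proof.* For $1\le j\le M$, let $F_{<j}$ be the sum of the first $j$ terms of $F$. Then $F_{<j}W=I+z^jZ_j(z)$ with $\deg Z_j<L$. Identify $Z_j$ with the $K\times KL$ matrix of its coefficients, so that $\|Z_j\|_2\le\kappa^2M^m$. Put
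$$\Sigma_j=I+\sum_{i\le j}Z_i^TZ_i,\qquad\omega_j=\operatorname{tr}(Z_j\Sigma_{j-1}^{-1}Z_j^T).$$
We have
$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=\det(I+Z_j\Sigma_{j-1}^{-1}Z_j^T)\ge1+\omega_j,\qquad\log\det\Sigma_M\le\frac{M\omega}2 .$$
So some $j\le M$ has $\log(1+\omega_j)\le\omega/2$. Since $\omega\le1$, this gives $\omega_j\le\omega$.

For $1\le i<j$, let $A_i=Z_j\Sigma_{j-1}^{-1}Z_i^T$, and set $J=F_{<j}-\sum_{i<j}z^{j-i}A_iF_{<i}$. Since $Z_j-\sum_{i<j}A_iZ_i=Z_j\Sigma_{j-1}^{-1}$, we obtain
$$\Gamma=\sum_{i<j}z^{j-i}A_i-z^j\,(Z_j\Sigma_{j-1}^{-1})(z).$$
The two terms involve different powers of $z$. Their squared norms add up to
$$\operatorname{tr}\big(Z_j\Sigma_{j-1}^{-1}(\Sigma_{j-1}-I)\Sigma_{j-1}^{-1}Z_j^T\big)+\operatorname{tr}\big(Z_j\Sigma_{j-1}^{-2}Z_j^T\big)=\omega_j .$$
In particular $\|A_i\|_2\le1$, which gives the bound on $\|J\|$. ∎

The residual $\Gamma*H$ need not be small, because the adversary can concentrate $H$ on the frequencies where $\Gamma$ is large. However, its Fourier coefficients always have a small sum. This is why (1) includes the term $\Psi c$.

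**Lemma A.3 (Peeling).** *With probability at least $1-\beta/2$, the output of Peel satisfies $\|\hat Y-Y[:,1{:}n_1]\|_{\rm F}^2\le20N\tau_1n_1$.*

*Proof.* Write $n=n_1$ and $\tau=\tau_1$, and fix a row $i$. By (7), every filter $a$ allowed in (1) satisfies $|a*E|+\epsilon\le\tau$.

*The tail is nearly feasible.* By Lemma A.2,
$$P=(W^>J)*X+(W^>\Gamma)*H .$$
Let $a^*$ and $b$ be the $i$th rows of $W^>J$ and $W^>\Gamma$. Both have degree at most $2M\le n$. The filter $a^*$ is allowed in (1), and $\|b\|_{\rm F}\le\kappa\sqrt\omega$.

Pad $H[:,1{:}n]$ with $n$ zero columns. For $1\le t\le n$, the sequence $b*H$ then agrees with a cyclic convolution of period $2n$. By Cauchy–Schwarz and Parseval, its coefficients in the basis $e^{\mathrm i\pi\nu t/n}$ have absolute sum at most
$$\|b\|_{\rm F}\,\|H[:,1{:}n]\|_{\rm F}\le\kappa\sqrt{\omega n}.$$
Taking real parts gives $b*H=\Psi c^*$ with $\|c^*\|_1\le\rho$.

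The pair $(a^*,c^*)$ yields $u_t^*=P_{it}+(a^**E)_t\le\tilde X_{it}+\tau$, so it is feasible. Hence the optimal $u$ satisfies
$$\sum_{t\le n}(u_t-P_{it})\ge-\tau n. \tag{8}$$

*The feasible set has a small net.* Given a feasible $(a,c)$, we make three changes, each of which moves every $u_t$ by at most $\tau$.

- Replace $\tilde X$ by $X$.
- Round the entries of $a$ toward zero to multiples of $\tau/(2MN)$.
- Replace $\Psi c$ by an average of $k$ columns of $\pm\rho\Psi$.

The third change is Maurey's argument [18]. The vector $\Psi c$ is the mean of a random column of $\pm\rho\Psi$. By Hoeffding's inequality, the average of $k$ independent copies deviates from it by more than $\tau$ in some entry with probability at most $2ne^{-k\tau^2/(2\rho^2)}<1$.

The result $u'$ belongs to a fixed family of at most $(1+4MN\Lambda/\tau)^{2MN}(8n)^k$ predictors. Apply Lemma A.1 to all the pairs $(i,u'-5\tau)$. It allows at most $s_1\le\tau n$ exceptional times.

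*Conclusion.* The optimal $u$ satisfies $u_t\le X_{it}+2\tau$, so $u_t'-5\tau\le X_{it}$. Therefore $u_t-P_{it}\le8\tau$ outside the exceptional times. At all times, $u_t-P_{it}\le1+2\tau$. It follows that $\sum_t(u_t-P_{it})_+\le9\tau n$, and (8) gives $\sum_t|u_t-P_{it}|\le19\tau n$.

Since $Y_{it}\in[0,1]$ and $\epsilon\le\tau$, we get $\sum_t|\hat Y_{it}-Y_{it}|\le20\tau n$. Each term is at most one, so the same bound holds for the squares. Sum over the rows. ∎

### A.3 Estimation, Inversion and Refinement

**Lemma A.4 (Estimation).** *Assume (B), and let $n_0\le n\le T$. Let $\mathcal S\subseteq\{1,\dots,n\}$ omit at most $\alpha n$ indices. If $\|(\hat Y-Y)[:,\mathcal S]\|_{\rm F}\le\xi\sqrt n$ and $C_0(\xi+\epsilon)\le1$, then the output of Estimate is $C_0(\xi+\epsilon)$-accurate.*

*Proof.* A prime on a matrix denotes its restriction to $\mathcal S'$. This set omits at most $L\alpha n$ indices, and every column of $G$ has squared norm at most $L$. Hence
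$$\sigma_K(H')\ge\sigma_{KL}(G')\ge\sqrt{\bar\sigma^2n-L^2\alpha n}\ge\bar\sigma\sqrt n/2 .$$
Since $Y'$ has rank $K$, we have $\|(I-UU^T)\hat Y'\|_2\le\xi\sqrt n$. Thus $\|(I-UU^T)W_1H'\|_2\le2\xi\sqrt n$, and so $\|(I-UU^T)W_1\|_2\le4\xi/\bar\sigma$.

The singular values of $U^TW_1$ therefore lie in $[1-4\xi/\bar\sigma,1]$. After an orthogonal change of $(W,H)$, we may assume that $\|U^TW_1-I\|_2\le4\xi/\bar\sigma$. Then $\|(U^T\hat Y-H)[:,\mathcal S]\|_{\rm F}\le5\xi\sqrt n/\bar\sigma$, and
$$\|\hat G'-G'\|_2\le5\xi\sqrt{Ln}/\bar\sigma\le\bar\sigma\sqrt n/4 .$$
Before rounding, the error in $V$ is $\big(V(G'-\hat G')+E'\big)(\hat G')^+$. Its norm is at most $20\kappa\xi\sqrt L/\bar\sigma^2+4\epsilon/\bar\sigma$. Summing over the $L$ blocks, and adding $D\epsilon$ for the rounding, proves the claim. ∎

**Lemma A.5 (Inversion).** *Let $\hat W$ be $\eta$-accurate with $\eta\lambda_n\le1$. Then $\hat F=\mathrm{Invert}(\hat W,n)$ exists and $\|\hat F\|\le\lambda_n$. On the first $n$ columns, $\hat H=\hat F*\tilde X$ satisfies*
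$$\hat H=H+(\hat F\Delta)*H+\hat F*E,\qquad|\hat H-H|\le\lambda_n(\eta+\epsilon). \tag{9}$$

*Proof.* We have $F\hat W=I-F\Delta$ and $\|F\Delta\|_{(n)}\le1/2$. Modulo $z^n$, the series $\sum_{j\ge0}(F\Delta)^jF$ is therefore a left inverse of $\hat W$, of norm at most $2\kappa n^m$. Its entries have absolute sum at most $\lambda_n$, so the same is true of $\hat F$. Substituting $\tilde X=(\hat W+\Delta)*H+E$ gives (9). ∎

**Lemma A.6 (Refinement).** *With probability at least $1-\beta/2$, the following holds for all $j<r$ and all $\eta_j$-accurate $\hat W$ whose entries are multiples of $\epsilon$. The set $\mathcal S$ returned by $\mathrm{Refine}(\hat W,\eta_j)$ omits at most $\alpha n_2$ indices, and $|\hat Y_{it}-Y_{it}|\le13\tau(\eta_j)n_2$ for all rows $i$ and all $t\in\mathcal S$.*

*Proof.* Write $n=n_2$, $\eta=\eta_j$ and $\tau=\tau(\eta)$. By (7) and induction, $\eta\le1/(2B)\le1/\lambda$. So Lemma A.5 applies, and $\|\hat W\|\le2\kappa\le\lambda$.

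*Linearization.* From (2) and (9),
$$\hat P(\Delta)-P=\hat W^>*\big((\hat F\Delta)*(H-\hat H)+\hat F*E\big)+\Delta^>*(\hat H-H).$$
Hence $|\hat P(\Delta)-P|\le3\lambda^3(\eta^2+\epsilon)\le\tau$. In particular, the vector $\theta^*$ of entries of $\Delta$ is feasible in (4).

*Deletions.* Since $|\hat H|\le2\lambda$, each entry of $\phi_t$ is at most $4\lambda^3$ in absolute value. The matrix inverted in (3) starts with determinant at most $(\epsilon^2+16D\lambda^6n)^D$, and its determinant is always at least $\epsilon^{2D}$. Deleting $t$ multiplies this determinant by one minus the left side of (3), which is less than $\exp(-1/(16s_2^2))$. By (5), at most $\alpha n$ deletions occur over all rows.

*Net.* In (2), round $\Theta$ toward zero to multiples of $\epsilon$, and then replace $\hat H$ by $\hat F*X$. The first change moves each entry by at most $4D\lambda^3\epsilon$. Since $\|\Theta\|\le D$, the second moves it by at most $(\lambda+\lambda^2D+D)\lambda\epsilon\le3D\lambda^3\epsilon$. So the new $i$th row $u'$ is within $3\tau$ of $u(\theta)$.

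For fixed $\hat W$ and $\Theta$, the sequence $u'$ is a predictor, because $\hat W^>$ and $\Theta^>$ are strictly causal and $\hat F$ depends only on $\hat W$. There are at most $(5\kappa/\epsilon)^{2D}$ choices of $\hat W$ and the rounded $\Theta$. Apply Lemma A.1 to the pairs $(i,u'-6\tau(\eta_j))$, over all these choices, all rows, and all $j<r$. It allows at most $s_2$ exceptional times.

*Conclusion.* Let $\theta$ solve (4), and put
$$v_t=(\theta-\theta^*)^T\phi_t,\qquad\mu=\max_{t\in\mathcal S_i}|v_t| .$$
Feasibility gives $u_t'-6\tau\le X_{it}$. Outside the exceptional times we thus have $u_t(\theta)\le P_{it}+9\tau$, and so $v_t\le10\tau$. Optimality gives $\sum_{\mathcal S_i}v_t\ge0$. Therefore
$$\sum_{t\in\mathcal S_i}|v_t|\le2\sum_{t\in\mathcal S_i}(v_t)_+\le20\tau n+2s_2\mu .$$
On the other hand, (3) and Cauchy–Schwarz give
$$\mu\le\frac1{4s_2}\Big(\epsilon\|\theta-\theta^*\|_2+\sum_{t\in\mathcal S_i}|v_t|\Big)\le\frac{21\tau n}{4s_2}+\frac\mu2 .$$
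As $s_2\ge1$, we get $\mu\le11\tau n$. On $\mathcal S_i$ it follows that $|\hat Y_{it}-Y_{it}|\le\epsilon+\tau+\mu\le13\tau n$. ∎

### A.4 Proof of Theorem 1

The events of Lemmas A.3 and A.6 hold together with probability at least $1-\beta$. Assume that they hold, and that (B) holds.

**Peeling.** By Lemmas A.3 and A.4, the first $\hat W$ has accuracy
$$C_0\big(\sqrt{20N\tau_1}+\epsilon\big)\le\frac1{4B}+B\epsilon\le\eta_0 .$$

**Refinement.** Suppose that $\hat W$ is $\eta_j$-accurate. Apply Lemma A.6, and then Lemma A.4 with $\xi=13\sqrt N\tau(\eta_j)n_2$. The next $\hat W$ has accuracy
$$C_0(\xi+\epsilon)\le B(\eta_j^2+\epsilon)\le\eta_{j+1}\le1 .$$
The final $\hat W$ is therefore $\eta$-accurate with $\eta=\eta_r\le2^{-r}\eta_0+2B\epsilon\le3B\epsilon$.

**Inversion.** By (7), Lemma A.5 applies with $n=T$. Since $\|\hat W_1\|_2\le2$,
$$|\hat Y-Y|\le2\lambda_T(\eta+\epsilon)+\eta\le R^CT^m\epsilon .$$
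Also $\sigma_K(\hat W_1)\ge1/2$, so $\|\Phi_\ell\|_2\le4\kappa$ and $\Phi_\ell\hat W_1=\hat W_\ell$. Hence
$$\|\Phi_\ell W_1-W_\ell\|_2=\|\Phi_\ell(W_1-\hat W_1)-(W_\ell-\hat W_\ell)\|_2\le5\kappa\eta\le R^C\epsilon .$$
Undoing the normalization multiplies this error on the right by an orthogonal matrix and by $Q$, which does not increase it.

**Running time.** The algorithm solves $(N+1)(r+1)$ LPs. These, the deletions in Refine, and the remaining linear algebra all have size polynomial in $R$ and $T$. ∎
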